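\documentclass[a4paper,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bias}{Bias}

\begin{document}
\title{On the maximal bias of the minimum dual phi divergence estimator\\
for contamination models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al Mohamad (2015) proposed to robustify the minimum dual $\varphi$-divergence estimator, without smoothing, by taking the supremum in the dual representation over a contaminated version of the model. We study this estimator under arbitrary contamination. We work in the Gaussian location model $N(\theta,I_d)$, with a power divergence of index $\gamma\in(0,1)$, and fit the contamination by a mixture of $k\ge1$ members of the model. The breakdown point is $1/2$. For every $k$ and every contamination level $\eps\le1/4$, the maximal asymptotic bias is at most $\sqrt{\eps/k}+\eps\sqrt{\log(1/\eps)}$ times a constant depending only on $\gamma$, and this order is attained when $d\ge k+1$. For fixed $k$ the order is $\sqrt\eps$ in every dimension, including $d=1$. On the real line, the lower bound $\sqrt{\eps/k}$ holds when the $k$ components have free variances. Thus no number of components gives the minimax order $\eps$. The upper bound rests on an estimate of the cost of removing one mixture component, proved with the Gaussian correlation inequality.
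\end{abstract}

\section*{Introduction}
Estimators which minimize a $\varphi$-divergence are a classical robust alternative to maximum likelihood \cite{Beran,DL}. In continuous models they usually require a kernel estimator. The dual representation of Liese and Vajda \cite{LV} and of Broniatowski and Keziou \cite{BK} avoids this step. It writes the divergence as a supremum over the model, in which the empirical distribution can be inserted. The resulting minimum dual $\varphi$-divergence estimator (MD$\varphi$DE) has, however, the influence function of the maximum likelihood estimator \cite{TB}. For the Hellinger divergence in the Gaussian location model, it is the sample mean \cite{Bro}.

Al Mohamad \cite{AM} traced this failure to the fact that, under contamination, the supremum falls below the divergence. He gave two remedies. The first uses a kernel. The second, in Section 6 of \cite{AM}, lets the supremum run over densities $(1-\lambda)p_\alpha+\lambda q$, where $q$ belongs to a parametric family meant to describe the contamination. It needs no smoothing and is defined in any dimension. When the contamination belongs to this family, the supremum equals the divergence. The case where it does not is left open in \cite{AM}, and it is the subject of the present paper.

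The closest later results concern adversarial estimators, of which the MD$\varphi$DE is an instance \cite{GLYZ}. Under a proportion $\eps$ of contamination, the smallest possible worst-case bias for a Gaussian mean has order $\eps$ \cite{Huber,CGR}. Gao, Yao and Zhu \cite{GYZ} reach this order with smooth divergences, by restricting the supremum to neural networks whose output weights are of order $\eps+\sqrt{d/n}$. Wang and Tan \cite{WT}, who also estimate the covariance, prove an upper bound of order $\sqrt\eps$ for exact minimum divergence functionals, Hellinger's included. They obtain the same dependence on $\eps$ with penalized splines. These upper bounds do not cover the estimator of \cite{AM}, and do not say whether the square root is necessary.

We consider the model $N(\theta,I_d)$ and the power divergences with $\gamma\in(0,1)$, and we take for $q$ a mixture of $k$ members of the model. For $d\ge k+1$ and $\eps\le1/4$, we prove that the maximal asymptotic bias has the exact order
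\[
\sqrt{\eps/k}+\eps\sqrt{\log(1/\eps)},
\]
with constants depending only on $\gamma$. The upper bound holds in every dimension and for each individual $k$. The second term is the order of the bias of the exact minimum divergence functional, and the first is the price of restricting the supremum. The obstruction also appears in the univariate setting of \cite{AM}. There the order is $\sqrt\eps$ for every fixed $k$, and the lower bound $\sqrt{\eps/k}$ holds for components with free variances.

Our examples occupy all $k$ components with clusters of outliers, and then add a much smaller cluster far away. That outliers can use up the components of a mixture is known for maximum likelihood, see Hennig \cite{Hennig}. Here this causes no breakdown, but it determines the bias.

Section 1 defines the estimator and decomposes its criterion. Section 2 treats the breakdown point, consistency and the upper bound. Section 3 gives a general lower bound and verifies its assumptions in three cases. Section 4 contains some comments.

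\section{The dual representation for contamination models}
\subsection{The estimator and its maximal bias}
Let $P_\theta=N(\theta,I_d)$, with density $p_\theta$. We write $PF=\int F\,dP$, and $\|\cdot\|_s$ for the norm of $L^s(P_0)$. Fix $\gamma\in(0,1)$ and put
\[
\varphi(t)=\frac{t^\gamma-\gamma t+\gamma-1}{\gamma(\gamma-1)},\qquad
\varphi^\#(t)=t\varphi'(t)-\varphi(t).
\]
The value $\gamma=1/2$ gives the Hellinger divergence. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\gamma$ and may change from line to line.

For a distribution $P$ and a positive density $g$, the dual criterion is
\[
P_\theta\,\varphi'(p_\theta/g)-P\varphi^\#(p_\theta/g)=\frac{1-J(\theta,g)}{\gamma(1-\gamma)},
\qquad
J(\theta,g)=\gamma\int p_\theta^\gamma g^{1-\gamma}+(1-\gamma)P(p_\theta/g)^\gamma .
\]
For a class $\G$ of densities, let $J_\G(\theta)=\inf_{g\in\G}J(\theta,g)$, and let $\Theta_\G(P)$ be the set of maximizers of $J_\G$. The estimator $\hat\theta_n$ is any element of $\Theta_\G(\mathbb P_n)$, where $\mathbb P_n$ is the empirical distribution. As in \cite{AM}, the class consists of densities $(1-\lambda)p_\alpha+\lambda q$ with $\alpha\in\mathbb R^d$ and $\lambda\in[0,1)$. We use two choices.
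\begin{itemize}
\item In $\G_k$, the density $q$ is a mixture of $k$ members of the model. Thus $\G_k$ consists of all mixtures $\sum_{j=0}^k\pi_jp_{a_j}$, and $\G_0$ gives the classical MD$\varphi$DE. We put $\G_\infty=\bigcup_k\G_k$ and $J_k=J_{\G_k}$.
\item In $\mathcal H_k$, defined for $d=1$, the density $q$ is a mixture of $k$ normal densities with arbitrary means and arbitrary positive variances.
\end{itemize}
By translation equivariance we may take the true parameter to be $0$. Let $\N_\eps$ be the set of all $P=(1-\eps)P_0+\eps Q$, with $Q$ an arbitrary distribution. The maximal asymptotic bias is
\[
\Bias(\G,\eps)=\sup\{|\theta|:\ \theta\in\Theta_\G(P),\ P\in\N_\eps\}.
\]

\subsection{Where does the bias come from?}
Throughout the paper, $f=g/p_0$ and $e_a(x)=p_a(x)/p_0(x)=\exp(a\cdot x-|a|^2/2)$. We put
\[
\chi(\theta)=P_0e_\theta^\gamma=e^{-\gamma(1-\gamma)|\theta|^2/2},\qquad
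\omega(t)=\gamma t^{1-\gamma}+(1-\gamma)t^{-\gamma}-1 .
\]
Since $\omega(1)=0$ and $\omega'(t)=\gamma(1-\gamma)t^{-\gamma-1}(t-1)$, we have
\begin{equation}\label{omega}
\omega(t)\ge c\min\{(t-1)^2,1\}\quad(t>0),\qquad
\omega(t)\le C\min\{(t-1)^2,|t-1|\}\quad(t\ge1/2).
\end{equation}
Suppose that $P=hP_0+S$, with a positive function $h$ and a nonnegative measure $S$. Direct substitution gives
\begin{equation}\label{dec}
J(\theta,g)=P_0[e_\theta^\gamma h^{1-\gamma}]+\int e_\theta^\gamma\,d\nu_g,\qquad
\nu_g=W_gP_0+(1-\gamma)f^{-\gamma}S,\qquad W_g=h^{1-\gamma}\omega(f/h).
\end{equation}
The measure $\nu_g$ is nonnegative and does not depend on $\theta$. It is the part of $P$ which $g$ fails to explain. Intuitively, a mass $\delta$ of $\nu_g$ at distance $\delta^{-1/2}$ from the origin pulls $\theta$ by about $\sqrt\delta$, and $k$ components may have to leave a mass of order $\eps/k$ unexplained.

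We also need two facts about the total variation distance $V=P_0(1-f)_+=P_0(f-1)_+$ between $g$ and $p_0$. If $h\ge1-\eps$, then $(1-f)_+\le\eps+(1-f/h)_+$, so
\begin{equation}\label{tv}
V\le\eps+\big(P_0\min\{(f/h-1)^2,1\}\big)^{1/2}.
\end{equation}
If $g=\sum_j\pi_jp_{a_j}$ and $v$ is a unit vector, then
\begin{equation}\label{slab}
\sum_j\pi_j\min\{(v\cdot a_j)^2,1\}\le CV,
\end{equation}
because $(P_0-P_a)\{|v\cdot x|\le1\}\ge c\min\{(v\cdot a)^2,1\}$ for every $a$.

\section{Asymptotic properties and robustness of the estimator}
In this section $P=(1-\eps)P_0+\eps Q$, and \eqref{dec} is used with $h=1-\eps$ and $S=\eps Q$. Its first term is then $(1-\eps)^{1-\gamma}\chi(\theta)$. Since $J(0,p_0)=1$, all our classes satisfy
\begin{equation}\label{range}
1-\eps\le(1-\eps)^{1-\gamma}\le J_\G(0)\le1 .
\end{equation}

\subsection{Breakdown point and consistency}
One extra component already gives the breakdown point $1/2$, which is the largest value allowed by equivariance. The argument adapts the usual affinity comparison for minimum divergence functionals, see for example \cite{RSGB}.

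\begin{theorem}\label{break}
Let $\G$ be $\G_k$ with $1\le k\le\infty$, or $\mathcal H_k$ with $1\le k<\infty$. Let $0<\eps<1/2$ and $P\in\N_\eps$. Then $\Theta_\G(P)$ is nonempty and compact, and its elements satisfy
\begin{equation}\label{apriori}
\chi(\theta)\ge1-\big(\eps/(1-\eps)\big)^{1-\gamma}.
\end{equation}
If $\G=\G_k$ with $k$ finite and the observations are i.i.d.\ from $P$, then the distance from $\hat\theta_n$ to $\Theta_\G(P)$ tends to zero almost surely.
\end{theorem}

\begin{proof}
For $g=(1-\eps)p_0+\eps p_\theta$, both $\int p_\theta^\gamma g^{1-\gamma}$ and $P(p_\theta/g)^\gamma$ are at most $(1-\eps)^{1-\gamma}\chi(\theta)+\eps^{1-\gamma}$. By \eqref{range}, every $\theta$ with $J_\G(\theta)\ge J_\G(0)$ therefore satisfies \eqref{apriori}.

Given $\theta$ and $g\in\G$, the normalized density $g'=Z(\theta')^{-1}gp_{\theta'}/p_\theta$ also belongs to $\G$, and
\begin{equation}\label{tilt}
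J(\theta',g')=\gamma Z(\theta')^{\gamma-1}P_{\theta'}(g/p_\theta)^{1-\gamma}
+(1-\gamma)Z(\theta')^\gamma P(p_\theta/g)^\gamma .
\end{equation}
The first term and $Z$ are continuous in $\theta'$ and do not depend on $P$, and $Z(\theta)=1$. Hence $J_\G$ is upper semicontinuous, and the first assertion follows.

Let $J_{k,n}$ be $J_k$ computed with $\mathbb P_n$. Since $\max J_k>1/2$, the second assertion follows from three facts, each of which holds almost surely.

First, $J_{k,n}\le1/4$ outside a fixed compact set for all large $n$. Indeed, take $g=(1-\lambda)p_0+\lambda p_\theta$. Then $\int p_\theta^\gamma g^{1-\gamma}\le\chi(\theta)+\lambda^{1-\gamma}$. The function $(p_\theta/g)^\gamma$ is at most $\lambda^{-\gamma}$ and tends to zero uniformly on balls as $|\theta|\to\infty$. It suffices to choose $\lambda$ small, and then a ball of $P$-probability close to one.

Second, $\limsup_n\sup_\Gamma J_{k,n}\le\max_\Gamma J_k$ for each compact $\Gamma$. This follows from \eqref{tilt}, a finite covering of $\Gamma$ and the law of large numbers.

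Third, $\liminf_nJ_{k,n}(\theta)\ge J_k(\theta)$ for each fixed $\theta$. To see this, compactify the parameters $(\pi_j,a_j)$ by allowing $a_j=\infty$, with $p_\infty=0$. The functions $\int p_\theta^\gamma g^{1-\gamma}$ and $(p_\theta/g)^\gamma(x)\in[0,\infty]$ are continuous in these parameters. The infimum is unchanged, because replacing $p_\infty$ by a distant $p_a$ decreases the second function and changes the first arbitrarily little. Wald's argument \cite[proof of Theorem 5.14]{vdV} now gives the claim.
\end{proof}

\subsection{The cost of removing one component}
To bound the bias, we shall need one free component. Hence we must control $J_{k-1}(0)-J_k(0)$. By \eqref{range} these differences sum to at most $\eps$, but this does not bound a given one by a multiple of $\eps/k$. The difficulty is that a mixture could be close to $p_0$ through cancellations between its components. The next lemma limits such cancellations.

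We use two known results. The Gaussian correlation inequality \cite{Royen} states that $P_0(A\cap A')\ge P_0(A)P_0(A')$ for closed convex sets symmetric about the origin. Nelson's hypercontractivity theorem \cite{Nelson} implies that the linear map $e_a\mapsto e_{a/\sqrt3}$ is a contraction from $L^2(P_0)$ to $L^4(P_0)$. The Frobenius norm is denoted by $\|\cdot\|_F$.

\begin{lemma}\label{gci}
Let $f=\sum_j\pi_je_{a_j}$ be a finite mixture with $\Delta=P_0\min\{(f-1)^2,1\}\le1/100$. Put
\[
K=\{x:\ f(x)\in[\tfrac12,2],\ f(-x)\in[\tfrac12,2]\},\qquad
\Sigma=\sum_{|a_j|\le1}\pi_ja_ja_j^t .
\]
Then
\[
P_0(K^c)\le8\Delta,\qquad
\sum_{|a_j|>1}\pi_j^2\|(e_{a_j}-1)\one_K\|_2^2\le C\Delta,\qquad
\|\Sigma\|_F^2\le C\Delta .
\]
\end{lemma}

\begin{proof}
The first bound is Markov's inequality. Let $\bar e_j$ and $\bar f$ be the even parts of $e_{a_j}$ and $f$. For a set $A$ of indices, put $U_A=\sum_{j\in A}\pi_j(\bar e_j-1)$ and $\tilde U_A=\min(U_A,2)$. The function $U_A$ is even, convex and centered, and $-1\le U_A\le\bar f$.

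The correlation inequality, integrated over sublevel sets, shows that $\tilde U_A$ and $\tilde U_{A^c}$ have nonnegative covariance. Their means are both nonpositive, so $P_0[\tilde U_A\tilde U_{A^c}]\ge0$. Their sum equals $\bar f-1$ where $\bar f\le2$, and its absolute value never exceeds $4$. Hence
\begin{equation}\label{sub}
\max\big\{\|\tilde U_A\|_2^2,\ \|\tilde U_A-\tilde U_{A^c}\|_2^2\big\}
\le\|\tilde U_A+\tilde U_{A^c}\|_2^2\le16P_0\min\{(\bar f-1)^2,1\}\le32\Delta .
\end{equation}
No truncation occurs on $K$. Averaging $(U_A-U_{A^c})^2\one_K$ over all sets $A$ therefore gives
\[
\sum_j\pi_j^2\|(\bar e_j-1)\one_K\|_2^2\le32\Delta .
\]
If $|a_j|>1$, then $\bar e_j\le e^{-1/4}$ on $\{|a_j\cdot x|\le|a_j|/4\}$. This set meets $K$ in probability at least $1/10$, so $\|(\bar e_j-1)\one_K\|_2\ge c$. Since $(e_{a_j}-1)^2\le4\bar e_j^2+1\le8(\bar e_j-1)^2+9$, the second bound follows.

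Now take $A=\{j:|a_j|\le1\}$. Then
\[
\tfrac12\|\Sigma\|_F^2\le\sum_{i,j\in A}\pi_i\pi_j\big(\cosh(a_i\cdot a_j)-1\big)=\|U_A\|_2^2\le1 .
\]
Hypercontractivity gives $\|U_A\|_4^2\le\sum_{i,j\in A}\pi_i\pi_j(\cosh(3a_i\cdot a_j)-1)\le C\|U_A\|_2^2$. By the Paley--Zygmund inequality, $|U_A|\ge\|U_A\|_2/2$ with probability at least $c$. Thus $\|\tilde U_A\|_2\ge c\|U_A\|_2$, and \eqref{sub} gives the third bound.
\end{proof}

A distant half-space can be covered by one component of negligible weight. For the rest of this section, put $\eta=\eps^{2/(1-\gamma)}$ and $T=C\sqrt{\log(1/\eps)}$, where $C$ is so large that, for $\eps\le1/4$,
\begin{equation}\label{T}
T\ge1,\qquad \eta\,e^{T^2/2-1}\ge\eps^{-2/\gamma},\qquad e^{-(T-1)^2/2}\le\eps^{2/\gamma}.
\end{equation}

\begin{theorem}\label{remove}
For all $d\ge1$, $1\le k<\infty$, $0<\eps\le1/4$ and $P\in\N_\eps$,
\[
J_{k-1}(0)-J_k(0)\le C(\eps/k+\eps^2).
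\]
\end{theorem}

\begin{proof}
By \eqref{range}, we may assume that $k\ge120$ and that $\eps$ is smaller than a constant. Write $I(f)=J(0,fp_0)$, and choose $f=\sum_{j=0}^k\pi_je_{a_j}$ with $I(f)\le J_k(0)+\eps/k$. If some weight vanishes there is nothing to prove, so assume that all are positive.

The measure $\nu_g$ has mass at most $2\eps$. By \eqref{omega} and \eqref{tv}, $\Delta\le C\eps$ and $V\le C\sqrt\eps$, so Lemma \ref{gci} applies. Put $\mu=(1-\eps)\one_{K^c}P_0+\eps Q$ and $\psi(t)=\gamma t^{1-\gamma}+(1-\gamma)(1-\eps)t^{-\gamma}$. For every positive function $F$,
\begin{equation}\label{split}
I(F)=P_0[\psi(F)\one_K]+\gamma P_0[F^{1-\gamma}\one_{K^c}]+(1-\gamma)\mu F^{-\gamma}.
\end{equation}
Since $t^{1-\gamma}+t^{-\gamma}\le C(1+\omega(t))$, we also have
\begin{equation}\label{bad}
P_0[f^{1-\gamma}\one_{K^c}]+\mu(1+f^{-\gamma})\le C\eps .
\end{equation}

\emph{Step 1: candidates for removal.} We can find between $k/10$ and $k$ disjoint triples $B$ of indices, each of total weight $\pi_B\le1/8$, such that either all their means have norm at most $1$ (the near case) or all have norm greater than $1$ (the far case). In the near case we merge a triple at its barycenter $b_B$. In the far case we delete it and renormalize. This gives a mixture $f_B=f-r_B$ with at most $k-1$ components, where
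\[
r_B=\sum_{j\in B}\pi_je_{a_j}-\pi_Be_{b_B}\quad\text{(near)},\qquad
r_B=\frac{\sum_{j\in B}\pi_j(e_{a_j}-f)}{1-\pi_B}\quad\text{(far)}.
\]
We claim that
\begin{equation}\label{r}
\sum_B|r_B|\le3f,\qquad \sum_B\|r_B\one_K\|_2^2\le C\eps .
\end{equation}
In the far case the first bound is immediate. The second follows from Lemma \ref{gci} and $\|(f-1)\one_K\|_2^2\le\Delta$.

In the near case, Jensen's inequality gives $\pi_Be_{b_B}\le e^{1/2}\sum_{j\in B}\pi_je_{a_j}$, hence the first bound. For the second, $r_B$ is unchanged if each $e_a$ is replaced by $s_a=e_a-1-a\cdot x$. For $|a|,|b|\le1$,
\[
P_0[s_as_b]=e^{a\cdot b}-1-a\cdot b\le(a\cdot b)^2 .
\]
Moreover $0\preceq\pi_Bb_Bb_B^t\preceq\Sigma_B:=\sum_{j\in B}\pi_ja_ja_j^t$. Thus $\|r_B\|_2\le2\|\Sigma_B\|_F$, and $\sum_B\|\Sigma_B\|_F^2\le\|\Sigma\|_F^2\le C\eps$. The same computation gives, in the near case,
\begin{equation}\label{sumr}
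\Big\|\sum_Br_B\Big\|_2\le2\|\Sigma\|_F\le C\sqrt\eps .
\end{equation}

\emph{Step 2: one more component keeps $f_B$ away from zero.} Define $L\ge1$ by $e^{L^2/2}=C_1(1+k\eps)$, where $C_1\ge4$ is a large constant. If $|a_j|>L$, the half-space $H_j=\{a_j\cdot x\ge|a_j|^2\}$ satisfies $P_{a_j}(H_j)=1/2$ and $P_0(H_j)\le e^{-L^2/2}$. Hence
\[
\tfrac14\le P_0[(e_{a_j}-1)\one_{H_j}]\le P_{a_j}(K^c)+e^{-L^2/4}\|(e_{a_j}-1)\one_K\|_2 .
\]
Multiply by $\pi_j$ and sum. By Lemma \ref{gci} and the Cauchy--Schwarz inequality,
\[
\sum_{|a_j|>L}\pi_j\le4\big(P_0(K^c)+V\big)+Ce^{-L^2/4}\sqrt{k\eps}\le\tfrac14 .
\]
So the indices outside $B$ with $|a_j|\le L$ have total weight at least $1/2$. Write their barycenter as $\bar a=|\bar a|v$, with $|v|=1$. By \eqref{slab} and the Cauchy--Schwarz inequality, $|\bar a|\le CL\sqrt V\le L/T$. On $\{v\cdot x\ge-T\}$, Jensen's inequality then gives
\[
f_B\ge\tfrac12e^{\bar a\cdot x-L^2/2}\ge m:=\tfrac12e^{-L-L^2/2}.
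\]
As $\gamma<1$, we have $m^{-\gamma}\le Ce^{L^2/2}\le C(1+k\eps)$. On $\{v\cdot x<-T\}$, we have $\eta e_{-Tv}\ge1$ by \eqref{T}. Thus $(1-\eta)f_B+\eta e_{-Tv}$, which corresponds to a member of $\G_{k-1}$, is at least $(1-\eta)\max(f_B,m)$ everywhere. Put
\[
I_m(F)=\gamma P_0F^{1-\gamma}+(1-\gamma)P\max(F,m)^{-\gamma}.
\]
We obtain $J_{k-1}(0)\le(1-\eta)^{-\gamma}I_m(f_B)+\eta^{1-\gamma}$, and so
\begin{equation}\label{floor}
J_{k-1}(0)\le I_m(f_B)+2\eps^2\qquad\text{for every }B.
\end{equation}

\emph{Step 3: averaging over the triples.} For $t>0$ and $-3t\le r<t$,
\[
(t-r)^{1-\gamma}\le t^{1-\gamma}\Big(1+\frac{|r|}t\Big),\qquad
\max(t-r,m)^{-\gamma}\le t^{-\gamma}+2(t^{-\gamma}+m^{-\gamma})\frac{|r|}t .
\]
If also $t\in[1/2,2]$, then
\[
\gamma(t-r)^{1-\gamma}+(1-\gamma)(1-\eps)\max(t-r,m)^{-\gamma}
\le\psi(t)-\psi'(t)r+Cm^{-\gamma}r^2 .
\]
For $r>t/2$, these follow from $\max(t-r,m)\ge m$. For $r\le t/2$, they are elementary first and second order estimates, which hold even with $t-r$ in place of the maximum and $1$ in place of $m^{-\gamma}$. Inserting them in \eqref{split}, and using \eqref{bad} and \eqref{r}, we get
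\begin{equation}\label{avg}
\sum_B\big(I_m(f_B)-I(f)\big)\le-\Lambda+Cm^{-\gamma}\eps,\qquad
\Lambda=P_0\Big[\psi'(f)\one_K\sum_Br_B\Big].
\end{equation}

It remains to show that $-\Lambda\le C\eps$. In the near case this follows from \eqref{sumr}, since $|\psi'(f)|\le C(|f-1|+\eps)$ on $K$. In the far case we use the near optimality of $f$. The function $f+r_B$ is a mixture of the same $k+1$ components, so $I(f+r_B)\ge I(f)-\eps/k$. It is also at least $f/2$, so the estimates above apply to $r=-r_B$ without $m$. They give
\[
-\eps\le\sum_B\big(I(f+r_B)-I(f)\big)\le\Lambda+C\eps .
\]
In both cases, \eqref{avg} provides a triple with $I_m(f_B)\le I(f)+C(1+k\eps)\eps/k$. We conclude with \eqref{floor}.
\end{proof}

\subsection{Upper bound on the maximal bias}
\begin{theorem}\label{upper}
For all $d\ge1$, $1\le k\le\infty$ and $0<\eps\le1/4$,
\[
\Bias(\G_k,\eps)\le C\Big(\sqrt{\eps/k}+\eps\sqrt{\log(1/\eps)}\Big).
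\]
\end{theorem}

\begin{proof}
Let $\theta=|\theta|v$ maximize $J_k$, where $|v|=1$. By \eqref{apriori}, $|\theta|^2\le C\eps^{1-\gamma}$. We may therefore assume that $\eps$ is small and $|\theta|T\le1$. Choose $g_1\in\G_{k-1}$ with $J(0,g_1)\le J_{k-1}(0)+\eps^2$, and put $g=(1-\eta)g_1+\eta p_{Tv}\in\G_k$. Then
\[
J(0,g)\le(1-\eta)^{-\gamma}J(0,g_1)+\eta^{1-\gamma}\le J_{k-1}(0)+C\eps^2 ,
\]
so $\nu_g$ has mass at most $C\eps$.

Let $H=\{v\cdot x>T\}$. Outside $H$, we have $e_\theta^\gamma\le1+2|\theta|T$. On $H$, we have $f/e_\theta\ge\eta e^{T^2/2-1}$. Since $\nu_g\le f^{1-\gamma}P_0+f^{-\gamma}P$, H\"older's inequality and \eqref{T} give
\[
\int_He_\theta^\gamma\,d\nu_g\le P_\theta(H)^\gamma+\sup_H(e_\theta/f)^\gamma\le2\eps^2 .
\]
Now $J_k(0)\le J_k(\theta)\le J(\theta,g)$, and \eqref{dec} yields
\[
c|\theta|^2\le(1-\eps)^{1-\gamma}\big(1-\chi(\theta)\big)
\le J_{k-1}(0)-J_k(0)+C\eps T|\theta|+C\eps^2 .
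\]
The difference $J_{k-1}(0)-J_k(0)$ vanishes if $k=\infty$, and is bounded by Theorem \ref{remove} otherwise.
\end{proof}

\section{Lower bounds on the maximal bias}
\subsection{When the supremum is attained}
The second term in Theorem \ref{upper} is present even when the contamination is correctly specified.

\begin{theorem}\label{log}
Let $\G$ be any class of positive densities containing $\G_1$. For all $d\ge1$ and $0<\eps\le1/4$,
\[
\Bias(\G,\eps)\ge\tfrac12\,\eps\sqrt{\log(1/\eps)}.
\]
\end{theorem}

\begin{proof}
Let $P$ have density $p=(1-\eps)p_0+\eps p_b$, with $|b|^2=\log(1/\eps)$. As $p\in\G$, formula \eqref{dec} with $S=0$ gives $J_\G(\theta)=\int p_\theta^\gamma p^{1-\gamma}\le1$. This function is smooth and vanishes at infinity. At a maximizer, $\int(x-\theta)p_\theta^\gamma p^{1-\gamma}=0$. Together with $\int\nabla_x(p_\theta^\gamma p^{1-\gamma})=0$ and $\nabla\log p=-x+\eps b\,p_b/p$, this gives
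\[
J_\G(\theta)\,\theta=\eps b\,P_b(p_\theta/p)^\gamma .
\]
Since $\eps p_b\le p$, we have $\theta=tb$ with $t\in[0,1]$. Then
$P_b(p/p_\theta)=(1-\eps)e^{-t(1-t)|b|^2}+\eps e^{(1-t)^2|b|^2}\le2$.
By Jensen's inequality, $P_b(p_\theta/p)^\gamma\ge1/2$.
\end{proof}

\begin{remark}\label{exact}
Suppose that $P$ has a density and that $\G$ contains all positive densities. Then $\Theta_\G(P)$ is the exact minimum divergence functional. Inequality \eqref{apriori} and the proof of Theorem \ref{upper} for $k=\infty$ apply to this class without change. With Theorem \ref{log}, the maximal bias of this functional over absolutely continuous contaminations has order $\eps\sqrt{\log(1/\eps)}$. For our divergences and a known covariance, this sharpens the bound of order $\sqrt\eps$ in \cite[Theorem 1]{WT}.
\end{remark}

\subsection{General result}
Let $u$ be a unit vector and $z=-u/\sqrt\delta$. We consider distributions $P=hP_0+S$, where $S$ is a mass $\delta$ at the point $z$. The fit of $g$ to the continuous part of $P$ is measured by
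\[
R(g)=P_0\min(W_g,h).
\]
When $h\ge1/2$, \eqref{omega} gives
\begin{equation}\label{R}
R(g)\ge cP_0\min\{(f/h-1)^2,1\}.
\end{equation}
The third assumption below says that a good fit leaves no component available for $z$.

\begin{theorem}\label{general}
For every $C_0>0$ there is $c_0>0$, depending only on $C_0$ and $\gamma$, with the following property. Let $P$ be as above, with $0<\delta\le c_0$, and assume that:
\begin{enumerate}
\item $h\ge1-\eps$, $\|h\|_2\le1/\delta$ and $\eps\sqrt{\log(1/\delta)}\le c_0\sqrt\delta$;
\item some $g^\circ\in\G$ satisfies $g^\circ\ge p_0/2$ and $P_0W_{g^\circ}\le\delta$;
\item every $g\in\G$ with $R(g)\le7\delta$ can be written as $(1-\lambda)p_\alpha+\lambda q$, where $0\le\lambda\le C_0\sqrt\delta$ and $q$ is a density with $q(z)\le p_0(z)$.
\end{enumerate}
Then $P\in\N_\eps$, and every $\theta\in\Theta_\G(P)$ satisfies $|\theta|\ge c_0\sqrt\delta$.
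\end{theorem}

\begin{proof}
The first assertion follows from $h\ge1-\eps$. In this proof, constants may also depend on $C_0$, and $o(1)$ refers to $\delta\to0$.

Let $s=\min\{3/2,1/(1-\gamma)\}>1$. If $F\ge0$, $\|F\|_s\le C/\delta$ and $|\theta|\le\sqrt\delta$, then
\begin{equation}\label{stab}
|P_0[(e_\theta^\gamma-1)F]|\le C|\theta|\sqrt{\log(1/\delta)}\,P_0F+\delta^2 .
\end{equation}
Indeed, the first term bounds the integral over $\{|\theta\cdot x|\le C'|\theta|\sqrt{\log(1/\delta)}\}$. For a large constant $C'$, H\"older's inequality bounds the rest by $\delta^2$.

Inequality \eqref{stab} applies to $F=W_g$ whenever $g\ge p_\alpha/2$ with $|\alpha|\le1$. This is because $W_g\le f^{1-\gamma}+2he_\alpha^{-\gamma}$ and $\|he_\alpha^{-\gamma}\|_{3/2}\le\|h\|_2\|e_\alpha^{-\gamma}\|_6$. It also applies to $F=h^{1-\gamma}-(1-\eps)^{1-\gamma}$, for which $P_0F\le\eps$. Hence the first term $A(\theta)=P_0[e_\theta^\gamma h^{1-\gamma}]$ of \eqref{dec} satisfies
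\begin{equation}\label{A}
|A(\theta)-A(0)|\le|\theta|^2+Cc_0\sqrt\delta\,|\theta|+\delta^2\qquad(|\theta|\le\sqrt\delta).
\end{equation}

Let $\theta^*=-\tau\sqrt\delta\,u$ with $0<\tau\le1/2$, so that $\theta^*\cdot z=\tau$. By assumption 2, \eqref{dec} and \eqref{stab},
\[
J(\theta^*,g^\circ)-A(\theta^*)\le\big(1+o(1)+(1-\gamma)2^\gamma e^\tau\big)\delta<3\delta .
\]
In the infimum defining $J_\G(\theta^*)$, we may thus keep only those $g$ with $J(\theta^*,g)\le A(\theta^*)+3\delta$. For such a $g$,
\[
R(g)\le2P_0[e_{\theta^*}^\gamma W_g]+P_0\big[h\one\{e_{\theta^*}^\gamma<\tfrac12\}\big]
\le6\delta+\delta^{-1}e^{-c/\delta}\le7\delta .
\]
By \eqref{tv} and \eqref{R}, $V\le C\sqrt\delta$. Write $g$ as in assumption 3. The total variation distance between $p_\alpha$ and $p_0$ is at most $V+\lambda$, so $|\alpha|\le C\sqrt\delta$. Consequently $f(z)\le C$, and $\nu_g$ has mass at least $c\delta$ at $z$.

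If $|\theta|\le\tau\sqrt\delta/2$, then $e_{\theta^*}^\gamma(z)-e_\theta^\gamma(z)\ge\gamma\tau/4$. Also, \eqref{stab} gives first $P_0W_g\le4\delta$, and then $|P_0[(e_{\theta^*}^\gamma-e_\theta^\gamma)W_g]|=o(\delta)$. With \eqref{dec} and \eqref{A}, we get
\[
J(\theta^*,g)-J(\theta,g)\ge\big(c\tau-2\tau^2-Cc_0\tau-o(1)\big)\delta .
\]
Choose $\tau$ small, and then $c_0\le\tau/2$ small, so that the right side is at least $c'\delta>0$. Taking the infimum over $g$ gives $J_\G(\theta^*)\ge J_\G(\theta)+c'\delta$. So $\theta$ is not a maximizer.
\end{proof}

\begin{remark}\label{count}
Under assumption 1, every $g$ with $R(g)\le7\delta$ has $V\le C\sqrt\delta$, by \eqref{tv} and \eqref{R}. For $\G=\G_k$, assumption 3 therefore holds, with $C_0$ depending only on $\gamma$, as soon as every such $g$ has $k$ means with $u\cdot a_i\ge1$. Indeed, these components have total weight at most $CV$ by \eqref{slab}, and they satisfy $e_{a_i}(z)\le1$.
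\end{remark}

The next two cases share the following construction. To prove a lower bound $c\sqrt{\eps/k}$, we may assume that $k\eps\log(1/\eps)\le c_1$ for a small constant $c_1$, since otherwise Theorem \ref{log} suffices. Given densities $q_1,\dots,q_k$, which we call decoys, put
\begin{equation}\label{decoy}
w=\frac{\eps}{2k},\qquad\delta=\kappa w,\qquad
g^\circ=(1-kw)p_0+w\sum_{j=1}^kq_j,\qquad h=(1-\delta)\frac{g^\circ}{p_0}.
\end{equation}
The small constant $\kappa$ is chosen first, and $c_1$ afterwards. Then $\eps$ is small, $\eps^2\le w\le\eps$ and $k\le w^{-1/2}$. The first and third conditions of assumption 1 hold. If $g^\circ\in\G$, so does assumption 2, because $P_0W_{g^\circ}\le\omega(1/(1-\delta))\le C\delta^2$. It remains to check the bound on $\|h\|_2$ and assumption 3. In these two cases, $o(1)$ refers to $\eps\to0$ and is uniform in $k$, $d$ and $g$.

\subsection{Case of dimension $d\ge k+1$}
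\begin{theorem}\label{high}
If $k\ge1$, $d\ge k+1$ and $0<\eps\le1/4$, then $\Bias(\G_k,\eps)\ge c\sqrt{\eps/k}$. Hence the bound of Theorem \ref{upper} is attained up to a constant depending only on $\gamma$.
\end{theorem}

\begin{proof}
Take orthonormal vectors $u,u_1,\dots,u_k$, and put
\[
\rho=\sqrt{2\log(1/w)},\qquad v_j=\tfrac1{10}u+\tfrac{\sqrt{99}}{10}u_j,\qquad b_j=\rho v_j .
\]
Use \eqref{decoy} with $q_j=p_{b_j}$. Then $\|h\|_2\le e^{\rho^2/2}\le1/\delta$. Let $g=\sum_{i=0}^k\pi_ip_{a_i}$ satisfy $R(g)\le7\kappa w$, so that $V\le C\sqrt w$. Write $t_i=\pi_ie_{a_i}$, $\hat a_i=a_i/|a_i|$ and $\zeta=10^{-5}$.

Say that $i$ is \emph{attached} to the decoy $j$ if $|a_i|\ge\rho/8$ and $\hat a_i\cdot v_j\ge1-3\zeta$. In that case $|\hat a_i-v_j|\le1/100$. It follows that $u\cdot a_i\ge1$, and that $\hat a_i\cdot v_l\le1/50$ for $l\ne j$. In particular, an index is attached to at most one decoy. By Theorem \ref{general} and Remark \ref{count}, it suffices to prove that every decoy has an attached index. The point is to exclude that components cover several decoys jointly.

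\emph{Step 1: each decoy is covered.} For a large constant $M$, we have $W_g\ge(1-\gamma)hf^{-\gamma}-h^{1-\gamma}\ge ch$ on $\{f\le8,\ h\ge M\}$. As $h\ge we_{b_j}/2$, this set has $P_{b_j}$-probability at most $C\kappa$. Under $P_{b_j}$, the variable $\log(we_{b_j})$ has law $N(0,\rho^2)$, so $P_{b_j}(h\ge M)\ge1/2-o(1)$. For small $\kappa$, we get
\begin{equation}\label{cover}
P_{b_j}(f>8)\ge1/3\qquad\text{for every }j.
\end{equation}

\emph{Step 2: no component becomes large much before distance $\rho$.} Put $s=(1-\zeta)\rho$. We claim that, if $a_i\neq0$,
\begin{equation}\label{early}
t_i(x)\le4\exp\big(|a_i|(\hat a_i\cdot x-s)\big)\qquad\text{for all }x.
\end{equation}
Otherwise $f\ge4$ on $\{\hat a_i\cdot x\ge s\}$. Let $y=s\hat a_i$. If $\beta\in[0,1]$ and $v_j\cdot y\le(1-\beta)\rho$, then
\[
P_y\min(1,we_{b_j})\le P_y(we_{b_j})^\beta
=\exp\big(-\beta\rho^2+\beta\rho\,v_j\cdot y+\beta^2\rho^2/2\big)\le w^{\beta^2}.
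\]
We may always take $\beta=\zeta$. We may take $\beta=4/5$ if $u_j\cdot\hat a_i\le1/10$, which fails for at most $100$ values of $j$. Since $h\le1+\sum_jwe_{b_j}$,
\[
P_y(h>2)\le100w^{\zeta^2}+kw^{16/25}=o(1).
\]
Hence the set $\{s\le\hat a_i\cdot x\le s+1,\ h\le2\}$ has $P_y$-probability at least $1/4$. On this set $p_0/p_y\ge e^{-s^2/2-s}$ and $f/h\ge2$. By \eqref{R}, $R(g)\ge cw^{(1-\zeta)^2}e^{-\rho}$. For small $w$ this exceeds $7\kappa w$, which proves \eqref{early}.

\emph{Step 3: counting.} Put $m_{ij}=P_{b_j}\min(1,t_i)$ if $\rho\,u_j\cdot a_i>1$, and $m_{ij}=0$ otherwise. Let $y_0=\rho u/10$. The indices with $\rho\,u_j\cdot a_i\le1$ contribute at most $e\,f(x-b_j+y_0)$ to $f(x)$. By the Cauchy--Schwarz inequality,
\[
P_{y_0}(f>2)\le e^{|y_0|^2/2}\sqrt V\le Cw^{1/4-1/100}=o(1).
\]
So their contribution is at most $2e<7$ with $P_{b_j}$-probability $1-o(1)$. With \eqref{cover}, this gives
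\begin{equation}\label{need}
\sum_im_{ij}\ge1/4\qquad\text{for every }j.
\end{equation}
Suppose that the set $D$ of decoys without an attached index has $\ell\ge1$ elements. Then at most $\ell+1$ indices are unattached. We bound $\sum_{j\in D}\sum_im_{ij}$ by splitting the indices into three groups.
\begin{itemize}
\item If $|a_i|>6\rho$, then $m_{ij}\le P_{b_j}e_{a_i}^{1/2}\le\exp(\rho|a_i|/2-|a_i|^2/8)\le w^3$. These indices contribute at most $\ell(k+1)w^3=\ell\,o(1)$.
\item If $|a_i|\le6\rho$ and $i$ is attached, then $m_{ij}\le\pi_ie^{a_i\cdot b_j}\le\pi_iw^{-6/25}$ for $j\in D$. By \eqref{slab} with $v=u$, attached indices have total weight at most $C\sqrt w$. They contribute $\ell\,o(1)$.
\item If $|a_i|\le6\rho$ and $i$ is unattached, then $m_{ij}\ne0$ for at most $\rho^2|a_i|^2\le36\rho^4$ values of $j$. Consider such a $j$; necessarily $|a_i|>1/\rho$. If $|a_i|<\rho/8$, then $\pi_i\le C\rho^2\sqrt w$ by \eqref{slab}, so $m_{ij}\le\pi_ie^{\rho^2/8}\le C\rho^2w^{1/4}$. If $|a_i|\ge\rho/8$, then $\hat a_i\cdot b_j<(1-3\zeta)\rho$, and \eqref{early} gives
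\[
m_{ij}\le P_{b_j}\big(\hat a_i\cdot x>(1-2\zeta)\rho\big)+4e^{-\zeta\rho^2/8}\le w^{\zeta^2}+4w^{\zeta/4}.
\]
These indices contribute $(\ell+1)\,o(1)$.
\end{itemize}
The total is $\ell\,o(1)$, whereas \eqref{need} requires at least $\ell/4$. So $D$ is empty. The last assertion of the theorem follows by combining the bound with Theorem \ref{log}.
\end{proof}

\subsection{Case of univariate components with free variances}
One component with a large variance would cover all distant outliers. Narrow decoys prevent the supremum from choosing such a component.

\begin{theorem}\label{free}
If $d=1$, $1\le k<\infty$ and $0<\eps\le1/4$, then $\Bias(\mathcal H_k,\eps)\ge c\sqrt{\eps/k}$.
\end{theorem}

\begin{proof}
Use \eqref{decoy} with $u=1$, where $q_j$ is the density of $N(j/k,w^2)$. Then $h\le Ck\le1/\delta$. Consecutive decoys are $2/\eps$ standard deviations apart. Hence, uniformly in $j$ and $|y|\le4$,
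\[
(hp_0)(j/k+wy)=p_0(j/k)+p_0(y)+o(1).
\]
Let $g=(1-\lambda)p_\alpha+\lambda q\in\mathcal H_k$ satisfy $R(g)\le7\kappa w$, and fix $j$. By \eqref{R}, the set of $y\in[-4,4]$ such that $|f/h-1|>1/100$ at $j/k+wy$ has length at most $C\kappa<1$. So there is $|y|\le1/2$ such that $y$, $y-3$ and $y+3$ all lie outside this set. Put $x_0=j/k+wy$ and $x_\pm=x_0\pm3w$. Since $0.24\le p_0(j/k)\le0.4$, $p_0(y)\ge0.35$ and $p_0(y\pm3)\le0.02$, we get
\[
g(x_0)\ge\tfrac12,\qquad g(x_0)\ge\tfrac32\max\{g(x_-),g(x_+)\}.
\]

A normal density $\phi$ with standard deviation $\sigma\ge5w$ satisfies
\[
\phi(x_0)=e^{9w^2/(2\sigma^2)}\sqrt{\phi(x_-)\phi(x_+)}\le\tfrac35\big(\phi(x_-)+\phi(x_+)\big).
\]
Such components, $p_\alpha$ among them, thus contribute at most $\frac45g(x_0)$ at $x_0$. The components with $\sigma<5w$ must contribute at least $1/10$. Those whose mean is at distance at least $1/(2k)$ from $j/k$ contribute at most $w^{-1}e^{-c/\eps^2}=o(1)$. So some component has $\sigma<5w$ and its mean at distance less than $1/(2k)$ from $j/k$.

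This holds for every $j$. Therefore all $k$ components of $q$ have $\sigma<5w$ and a positive mean, and $q(z)\le p_0(z)$. The intervals of radius $5w$ around their means have total length at most $5\eps$, and they carry at least $2/3$ of the mass of $q$. Hence $2\lambda/3\le V+2\eps\le C\sqrt\delta$. Assumption 3 holds, and Theorem \ref{general} applies.
\end{proof}

\subsection{Case of a fixed number of components in any dimension}
With unit variances on the line, we cannot place the decoys in $k$ different directions. We use instead $k$ different exponential slopes in one tail.

\begin{theorem}\label{fixed}
For every finite $k\ge1$ there is $c(k,\gamma)>0$ such that, for all $d\ge1$ and $0<\eps\le1/4$,
\[
c(k,\gamma)\sqrt\eps\le\Bias(\G_k,\eps)\le C\sqrt\eps .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{upper}. By Theorem \ref{log}, it suffices to prove the lower bound for small $\eps$. Fix distinct $s_1,\dots,s_k\in(1/2,1)$, and let $E(y)=\sum_je^{s_jy}$.

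There is $\kappa_0>0$ with the following property. If $F(y)=\sum_{i=0}^k\beta_ie^{\sigma_iy}$ with $\beta_i\ge0$, if $\eps\le\kappa_0$, and if
\begin{equation}\label{laplace}
\int_{-1}^1\min\Big\{\Big(\frac{F}{1-\eps+E}-1\Big)^2,1\Big\}\,dy\le\kappa_0,
\end{equation}
then at least $k$ of the $\sigma_i$ exceed $1/2$. Otherwise, a sequence of counterexamples would converge to $1+E$ almost everywhere on $(-1,1)$, hence everywhere on $(-1,1)$ by convexity. Convergence of moment generating functions near zero implies weak convergence \cite{Curtiss}. So the measures with masses $\beta_i$ at the points $\sigma_i$ would converge to the measure with unit masses at $0,s_1,\dots,s_k$. This is a contradiction.

Now take a unit vector $u$ and a large $\rho$, and put $y=\rho(u\cdot x-\rho)$. Under $P_0$, this variable has density $w\exp(-y-y^2/(2\rho^2))$, where now $w=e^{-\rho^2/2}/(\rho\sqrt{2\pi})$. For constants $\kappa>0$ and $L\ge1$, define
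\[
\delta=\kappa w,\qquad \eps=\delta+P_0[E(y)\one_{|y|\le L}],\qquad h=1-\eps+E(y)\one_{|y|\le L}.
\]
Then $P_0h+\delta=1$. The level $\eps$ is continuous in $\rho$, and $\eps/w$ has a finite positive limit as $\rho\to\infty$. Hence all small levels are obtained, and assumption 1 of Theorem \ref{general} holds for large $\rho$.

Let $g\in\G_k$ satisfy $R(g)\le7\delta$. Along each line parallel to $u$, the function $f$ has the form $F(y)$ with $\sigma_i=u\cdot a_i/\rho$. By \eqref{R} and Fubini's theorem, the integral in \eqref{laplace} is at most $C\kappa$ on at least one such line. Choose $\kappa$, independently of $L$, so that $C\kappa\le\kappa_0$. Then $k$ of the means satisfy $u\cdot a_i\ge\rho/2\ge1$, and Remark \ref{count} gives assumption 3.

Finally, $e^{s_jy}=\pi_je_{s_j\rho u}$, where $\pi_j=\exp(-(s_j-s_j^2/2)\rho^2)\le e^{-3\rho^2/8}$. With $\lambda=\sum_j\pi_j$, the density $g^\circ=(1-\lambda+E(y))p_0$ belongs to $\G_k$ and is at least $p_0/2$. By \eqref{omega},
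\[
P_0W_{g^\circ}\le C(\lambda+\eps)^2+Cw\int_{|y|>L}\min(E^2,E)\,e^{-y}\,dy .
\]
The first term is $o(w)$ as $\rho\to\infty$. The integrand is integrable on $\mathbb R$, because $1/2<s_j<1$. So assumption 2 holds if we take $L$ large, and then $\rho$ large. Theorem \ref{general} gives a bias of at least $c_0\sqrt{\kappa w}\ge c(k,\gamma)\sqrt\eps$.
\end{proof}

\section{Concluding remarks and comments}
The following comments refer to the Gaussian location model and to $\gamma\in(0,1)$.
\begin{itemize}
\item The proposal of \cite{AM} does make the MD$\varphi$DE robust. One extra component gives the breakdown point $1/2$, whatever the contamination is. Its maximal bias is nevertheless of order $\sqrt\eps$, even on the line.
\item To match the exact minimum divergence functional uniformly in the dimension, a number of components of order $1/(\eps\log(1/\eps))$ is necessary and sufficient. No number of components gives the minimax order $\eps$.
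\item A slight misspecification of the contamination is enough. In \eqref{decoy}, all the mass except $\delta$ follows a member of the fitted class, and the bias is already at least of order $\sqrt\delta$.
\item We have not determined the dependence on $k$ in a fixed dimension, nor a matching upper bound for $\mathcal H_k$. Theorem \ref{log} applies to every class containing $\G_1$, but the other lower bounds concern Gaussian components. They do not exclude that a heavy-tailed family for $q$ does better. Unknown covariances and efficiency under the model are not treated here.
\end{itemize}

\end{document}
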